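\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal E}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof and a Correction of the Equilibrium Characterization
for the Network Protection and Recovery Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infrastructure network can be protected before an attack or repaired after
it. Chen, Touati and Zhu modeled this choice as a three-stage game and described
its subgame perfect equilibria (SPE) by separate analyses of two parameter
regimes. We give one short argument for both regimes, under their tie-breaking
rules. It expresses the SPE, for all parameters, through two minimum network
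sizes. We compute these sizes from scratch throughout the first regime, and in
the second regime on a range containing the one for which the original formulas
were given. This proves the main proposition of Chen, Touati and Zhu, which needs
an evident feasibility condition if parallel links are forbidden. Four of their
assertions about the second regime are false as printed. We give counterexamples
and prove the corrected characterization.
\end{abstract}

\section{Introduction}

The operator of an infrastructure network has two ways to deal with an adversary
who cuts links. It can buy enough redundancy to make an attack unprofitable, or
it can accept an outage and repair the damage. Which is better depends on the
cost of links to the two parties and on the delay before repair.

Chen, Touati and Zhu \cite{CTZ} studied this tradeoff in a game with three
stages: construction, attack and recovery. Their main result describes the
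subgame perfect equilibrium (SPE). In Regime~1, where rebuilding the whole
network is worthwhile, the description is their Proposition~4.1. In Regime~2 it
consists of their Lemmas~4.3--4.5. The proof treats the regimes separately and
relies on Harary's theorem \cite{Harary}. In Regime~2 it also tracks the
designer's link budget across stages and estimates cuts in particular networks
case by case.

Our proof uses the fact that links already built are a sunk cost. The designer
therefore repairs exactly when at most $k$ links are needed, where $k$ does not
depend on the history. Play after any connected network is then determined by two
numbers: the fewest removals that leave $2$ components, and the fewest that leave
$k+2$. This gives the SPE for all parameters in terms of two minimum network
sizes $\delta$ and $\mu$ (Theorem~\ref{thm}). There is no budget to track, and
Regime~1 is just the case in which $k+2$ exceeds the number of nodes. When we
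evaluate $\delta$, one degree count replaces the case analysis of Harary
networks. We also prove the needed form of Harary's theorem, so no outside result
is used. Most of the saving is in Regime~2, since the original argument for
Regime~1 is short once Harary's theorem is granted.

The formulas are explicit throughout Regime~1 (Proposition~\ref{prop1}). In
Regime~2 they are explicit under a hypothesis weaker than the one used for the
formulas of \cite{CTZ} (Proposition~\ref{prop2}). Lemmas~4.4 and~4.5 of
\cite{CTZ} cannot be proved as printed, because four of their assertions are
false. We recover their correct parts and replace the others.

\medskip\noindent\textit{\textbf{Related Works:}}
The model, its five situations and the list of three candidate attacks come from
\cite{CTZ}. The journal version \cite{CTZ2} keeps the regime-by-regime analysis.
Network design against attacks without recovery is studied in \cite{DG,BCT}.
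Minimum multiway cuts appear in an attack and recovery game on a fixed network in
\cite{Nugraha}. We claim no novelty for our graph-theoretic tools. The parameter
$\lambda_\ell$ below is due to Boesch and Chen \cite{BC}, and the inequality
$\lambda_\ell\ge\ell\lambda_2/2$ is standard. Lemma~\ref{harary} is Harary's, and
we prove it with the pinching operation of Lov\'asz and Mader (see \cite{KV}).
The first two values in Lemma~\ref{sparse} appear in \cite[Theorem~3.8]{SZZ}. The
third concerns a class of graphs whose sizes were studied by Pan, Mao and Liu
\cite{PML}.

\medskip\noindent\textit{\textbf{Organization of the Paper:}}
Section~\ref{model} recalls the game, and Section~\ref{analysis} solves its last
two stages. Section~\ref{spe} solves the first stage and specializes the result
to each regime. Section~\ref{cases} contains the counterexamples, and
Section~\ref{end} closes the paper.

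\section{Dynamic Game Formulation}\label{model}

There are $n\ge2$ nodes, and the time horizon is $[0,1]$. Fix costs $c_D,c_A>0$
and times $\tau,\tau_R\ge0$ with $0<\tau+\tau_R\le1$. Put $h=1-\tau-\tau_R$. A
designer $D$ and an adversary $A$ move with perfect information:
\begin{itemize}
\item at time $0$, $D$ creates a set $\E_1$ of links;
\item at time $\tau$, $A$ removes a set $\E_A\subseteq\E_1$;
\item at time $\tau+\tau_R$, $D$ creates a set $\E_2$ of links.
\end{itemize}
Let $x_i$ be $1$ if the network is connected after move $i$, and $0$ otherwise.
The network is connected for a total time $T=\tau x_1+\tau_Rx_2+hx_3$, and the
payoffs are
\[
U_D=T-c_D(|\E_1|+|\E_2|),\qquad U_A=1-T-c_A|\E_A|.
\]
Ties are broken as in \cite{CTZ}. Among optimal moves, $A$ removes as many links
as possible and $D$ creates as few as possible. An SPE is a backward induction
solution obeying these rules. Since $x_2\le\min(x_1,x_3)$, the triple
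$(x_1,x_2,x_3)$ is one of
\[
(1,1,1),\quad(1,0,1),\quad(1,0,0),\quad(0,0,1),\quad(0,0,0).
\]
These are called Situations $1$ to $5$, in this order.

We use four integers:
\[
k=\max\{0,\ceil{h/c_D}-1\},\qquad a=\floor{h/c_A},\qquad
r=\floor{\tau_R/c_A},\qquad s=\floor{(1-\tau)/c_A}.
\]
For an integer $j\ge1$, we have $jc_D<h$ if and only if $j\le k$. In \cite{CTZ},
$r$ and $s$ are written $k_A^R$ and $k_A^H$, and $k$ is $\floor{h/c_D}$. The two
definitions of $k$ differ only when $h/c_D$ is a positive integer, where the tie
rule requires ours.

The \emph{size} of a network is its number of links. For a connected network and
$\ell\ge2$, let $\lambda_\ell$ be the fewest links whose removal leaves at least
$\ell$ components. A minimum over the empty set is $\infty$, so
$\lambda_\ell=\infty$ for $\ell>n$. A smallest such removal leaves exactly $\ell$
components, because restoring one link merges at most two. For $\ell\le n$, a
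tree has $\lambda_\ell=\ell-1$ and a ring has $\lambda_\ell=\ell$.

The model in \cite{CTZ} does not say whether parallel links are allowed, so we
cover both readings. Lemma~\ref{response} and Theorem~\ref{thm} hold verbatim in
both. Later statements allow parallel links and indicate what changes for simple
networks.

\section{Game Analysis}\label{analysis}

One lemma settles the last two stages.

\begin{lemma}\label{response}
If $\E_1$ is connected, then play continues in
\begin{itemize}
\item Situation $1$, with no removal and no repair, if $\lambda_2>r$ and
$\lambda_{k+2}>s$;
\item Situation $2$, with $\lambda_2$ removals and one repair, if
$\lambda_2\le r$ and $\lambda_{k+2}>\lambda_2+a$;
\item Situation $3$, with $\lambda_{k+2}$ removals and no repair, otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Reconnecting $j\ge2$ components costs $(j-1)c_D$ and earns $h$, so $D$ does it
exactly when $j\le k+1$. An attack leaving $j$ components thus earns $A$, before
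costs, $0$ if $j=1$, $\tau_R$ if $2\le j\le k+1$, and $1-\tau$ if $j\ge k+2$.
Hence $A$ selects the largest of
\begin{equation}\label{three}
0,\qquad \tau_R-c_A\lambda_2,\qquad 1-\tau-c_A\lambda_{k+2},
\end{equation}
with ties going to the later entry. (For $k=0$ the second option does not exist,
but this rule never selects it.) The first entry wins when the other two are
negative. The second wins when it is nonnegative and
$c_A(\lambda_{k+2}-\lambda_2)>h$. These are the stated conditions.
\end{proof}

\section{SPE Analysis of the Game}\label{spe}

Taking minima over connected networks $\E$ on the $n$ nodes, define
\[
\delta=\min\{|\E|:\lambda_2>r,\ \lambda_{k+2}>s\},\qquad
\mu=\min\{|\E|:\lambda_2=1,\ \lambda_{k+2}>a+1\}.
\]

\begin{theorem}\label{thm}
Every SPE realizes the available row of Table~\ref{tab} with the largest $U_D$,
with ties going to the smaller $|\E_1|$. This row is unique.
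\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{clcccll}
\toprule
Situation & Available when & $|\E_1|$ & $|\E_A|$ & $|\E_2|$ & $U_D$ & $U_A$\\
\midrule
1 & $\delta<\infty$ & $\delta$ & $0$ & $0$ & $1-\delta c_D$ & $0$\\
2 & $r\ge1$, $\mu<\infty$ & $\mu$ & $1$ & $1$ & $1-\tau_R-(\mu+1)c_D$
  & $\tau_R-c_A$\\
3 & $k\le\min(n-2,a,s-1)$ & $n-1$ & $k+1$ & $0$ & $\tau-(n-1)c_D$
  & $1-\tau-(k+1)c_A$\\
4 & $k\ge n-1$ & $0$ & $0$ & $n-1$ & $h-(n-1)c_D$ & $\tau+\tau_R$\\
5 & $k\le n-2$ & $0$ & $0$ & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{The candidate outcomes in both regimes.}\label{tab}
\end{table}

\begin{proof}
We show that each available row results from some first move, and that the first
move of an SPE produces an available row.

A disconnected first move gives $D$ at most $h-(n-1)c_D$ if the final network is
connected, and at most $0$ otherwise. The empty network attains the larger bound,
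so it is the only disconnected network that $D$ can choose. It produces row~4 or
row~5.

By Lemma~\ref{response}, within each of Situations 1--3 the payoff $U_D$ is a
constant minus $c_D|\E_1|$. So only the smallest networks leading to each
situation matter.

\emph{Situation 1.} Their size is $\delta$ by definition.

\emph{Situation 2.} If $\lambda_2>1$, omit one link of a minimum cut. The network
stays connected, $\lambda_2$ drops by one, and $\lambda_{k+2}$ drops by at most
one. The smaller network therefore still leads to Situation~2. Hence a smallest
one has $\lambda_2=1$, which gives row~2.

\emph{Situation 3.} A tree guarantees $D$ at least $\tau-(n-1)c_D$, and a larger
network leading to Situation~3 gives less. So only trees matter. By
\eqref{three}, a tree leads to Situation~3 exactly when $k+2\le n$ and
$1-\tau-(k+1)c_A\ge\max(0,\tau_R-c_A)$. This is row~3.

For uniqueness, all trees lead to the same situation, so at most one available
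row has $|\E_1|=n-1$. The only other possible coincidence of sizes is
$\delta=\mu$, and then row~1 is strictly better than row~2.
\end{proof}

It remains to evaluate $\delta$ and $\mu$.

\subsection{Regime 1: $1-\tau-\tau_R>(n-1)c_D$}

The following is Proposition~4.1 of \cite{CTZ}, with the boundary cases included.

\begin{proposition}\label{prop1}
Suppose that $h>(n-1)c_D$, and put $b=\ceil{n(r-1)/2}$. All SPEs have the same
situation, link counts and payoffs.
\begin{itemize}
\item If $r=0$, then $U_D=1-(n-1)c_D$ and $U_A=0$ (Situation $1$).
\item If $r\ge1$ and $(b+1)c_D<\tau_R+\min(\tau,c_D)$, then
$U_D=1-\ceil{n(r+1)/2}c_D$ and $U_A=0$ (Situation $1$).
\item In the remaining cases:
\begin{itemize}
\item if $\tau>c_D$, then $U_D=1-\tau_R-nc_D$ and $U_A=\tau_R-c_A$
(Situation $2$);
\item if $\tau\le c_D$, then $U_D=h-(n-1)c_D$ and $U_A=\tau+\tau_R$
(Situation $4$).
\end{itemize}
\end{itemize}
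For simple networks, add $r\le n-2$ to the conditions of the second item.
\end{proposition}

The last condition is not stated in \cite{CTZ}. It is necessary because a simple
network has $\lambda_2\le n-1$. The proposition follows from Theorem~\ref{thm}
and the next lemma.

\begin{lemma}[Harary]\label{harary}
For $d\ge2$, the least size of a network on $n$ nodes with $\lambda_2\ge d$ is
$\ceil{nd/2}$. A simple network attains it if $d\le n-1$.
\end{lemma}

\begin{proof}
All degrees must be at least $d$, which gives the lower bound.

To \emph{pinch} a set of links, add a node $u$ and replace each link $xy$ of the
set by $xu$ and $uy$. If $xy$ crossed a cut, then so does $xu$ or $uy$. Thus no
cut that splits the old nodes shrinks, and both of the following steps preserve
$\lambda_2\ge d$.
\begin{itemize}
\item[(a)] Pinch $\ceil{d/2}$ links. This adds $\ceil{d/2}$ links and one node,
of degree at least $d$.
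\item[(b)] For odd $d$, pinch two disjoint sets of $(d-1)/2$ links and join the
new nodes $u,v$. This adds $d$ links and two nodes. The cuts around $\{u\}$,
$\{v\}$, $\{u,v\}$ have $d$, $d$, $2d-2$ links.
\end{itemize}
Start from the complete graph $K_{d+1}$ if $d\le n-1$, and otherwise from two
nodes joined by $d$ links. Both are $d$-regular with $\lambda_2=d$. For even $d$,
repeat (a). For odd $d$, repeat (b), and finish with (a) if one node is missing.
The result has $\ceil{nd/2}$ links.

A simple network stays simple if each pinched set is a matching. Since its
degrees are at least $d$, it contains a path with $d$ links, found greedily. The
odd and even links of this path supply the matchings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Here $k\ge n-1$, so $\lambda_{k+2}=\infty$, $\mu=n-1$, and rows 3 and~5 are
unavailable. If $r=0$, then $\delta=n-1$, row~2 is unavailable, and row~1 beats
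row~4. If $r\ge1$, then $\delta=\ceil{n(r+1)/2}=n+b$, except that $\delta=\infty$
for simple networks with $r\ge n-1$. Rows 1, 2 and~4 fall short of $1-(n-1)c_D$
by $(b+1)c_D$, $\tau_R+c_D$ and $\tau_R+\tau$, respectively. The smallest
shortfall wins, with ties going to the later row.
\end{proof}

\subsection{Regime 2: $1-\tau-\tau_R\le(n-1)c_D$}

Now $k+2\le n$, and we need the sparsest networks whose $\lambda_\ell$ is close
to that of a tree.

\begin{lemma}\label{sparse}
Let $2\le\ell\le n$. The least size of a connected network on $n$ nodes with
$\lambda_\ell$ at least $\ell-1$, $\ell$ or $\ell+1$ is, respectively,
\[
n-1,\qquad n,\qquad n+\ceil{n/(3\ell-4)}.
\]
The last two values are attained with $\lambda_2\ge2$. The attaining networks can
be taken simple whenever the value is at most $\binom n2$.
\end{lemma}

\begin{proof}
Trees and rings give the first two values. For $\ell=2$ the third is
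Lemma~\ref{harary}, so let $\ell\ge3$.

Suppose that a network with $n+t$ links has $\lambda_\ell>\ell$. Reducing it to a
spanning tree shows that $\lambda_\ell\le(t+1)+(\ell-1)$, so $t\ge1$. Prune
leaves until none remain. In what is left, $\sum_v(\deg v-2)=2t$, so the degrees
exceeding $2$ sum to at most $6t$. The remaining links therefore form at most
$3t$ paths, possibly closed, whose inner nodes have degree~$2$. Regard each path
as a class, and add all pruned links to one class. Pruned links are bridges, and
once one link of a path is removed, its other links are bridges. So removing
$\ell$ links of one class would leave at least $\ell$ components. Hence
$n+t\le3t(\ell-1)$, that is, $t\ge n/(3\ell-4)$.

Conversely, let $t=\ceil{n/(3\ell-4)}$, so that $0\le n-2t\le3t(\ell-2)$.
Lemma~\ref{harary} gives a network with $2t$ nodes, $3t$ links and
$\lambda_2\ge3$. Insert the other $n-2t$ nodes into its links as evenly as
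possible. The result has $n+t$ links and $\lambda_2\ge2$, and it is simple if
$n\ge4$. Each old link has become a path of at most $\ell-1$ links. Thus any
$\ell$ links include two from different paths. Removing these two leaves the
network connected, so removing all $\ell$ leaves at most $\ell-1$ components.
\end{proof}

The formula for $\delta$ in \cite[Lemma~4.5]{CTZ} assumes
$s\le\floor{(1-\tau)/c_D}$, which holds for instance when $c_A\ge c_D$. With
$c=\max(c_A,c_D)$, this assumption gives
$sc\le h+\tau_R<(k+1)c+(r+1)c$. It therefore implies
\begin{equation}\label{range}
s\le k+r+1.
\end{equation}

\begin{proposition}\label{prop2}
Suppose that $h\le(n-1)c_D$ and that \eqref{range} holds. Then
\[
\delta=\begin{cases}
\ceil{n(r+1)/2} & \text{if } r\ge2,\ k\ge1,\\
\ceil{n(s+1)/2} & \text{if } r\ge2,\ k=0,\\
n+\ceil{\frac{n}{3k+2}} & \text{if } r=1,\ s=k+2,\\
n-1 & \text{if } r=0,\ s\le k,\\
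n & \text{otherwise,}
\end{cases}
\qquad
\mu=\begin{cases}
\infty & \text{if } k=0,\\
n-1 & \text{if } a<k,\\
n & \text{if } a=k\ge1,\\
n+\ceil{\frac{n-1}{3k-1}} & \text{if } a>k\ge1.
\end{cases}
\]
For simple networks, replace $\delta$ by $\infty$ if it exceeds $\binom n2$, and
$\mu$ by $\infty$ if it exceeds $\binom{n-1}2+1$.
\end{proposition}

\begin{proof}
Let $r\ge2$. If $k=0$, the constraints defining $\delta$ reduce to $\lambda_2>s$.
If $k\ge1$, they reduce to $\lambda_2>r$. Indeed, each of $k+2$ components then
meets at least $r+1$ removed links, so
\[
\lambda_{k+2}\ge(k+2)(r+1)/2>k+r+1\ge s.
\]
In both cases Lemma~\ref{harary} gives $\delta$. If $r\le1$, then $s\le k+2$,
with equality only if $r=1$. Now Lemma~\ref{sparse} with $\ell=k+2$ gives
$\delta$, a ring replacing the tree when $r=1$.

For $k=0$ the constraints defining $\mu$ are contradictory. Let $k\ge1$, and let
$G$ be connected with a bridge. Contracting the bridge gives a connected network
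$G'$ on $n-1$ nodes, which is simple exactly when $G$ is. Every connected $G'$
arises in this way, as attaching a leaf shows. Exchanging a removed link for the
bridge never lowers the number of components, so some smallest attack leaving
$k+2$ components uses the bridge. Hence
$\lambda_{k+2}(G)=1+\lambda_{k+1}(G')$, and $\mu-1$ is the least size of a $G'$
with $\lambda_{k+1}>a$. Since $a\le s-r\le k+1$, Lemma~\ref{sparse} with
$\ell=k+1$ gives this size.
\end{proof}

These results contain the valid parts of the Regime~2 lemmas of \cite{CTZ}.
\begin{itemize}
\item Their Lemma~4.3 follows from rows 3--5 of Table~\ref{tab}.
\item The outcome in their Lemma~4.4 is row~2 with $\mu=n-1$. A tree shows that
$\mu=n-1$ exactly when $a<k$, whether or not \eqref{range} holds. Their other
conclusions, $|\E_A|=|\E_2|=1$, $U_A=\tau_R-c_A$ and $c_A\le\tau_R$, hold at every
SPE in Situation~2.
\item The candidate in their Lemma~4.5 is row~1. Lines 1, 2, 3 and~5 of their
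formula for $\delta$ agree with Proposition~\ref{prop2}, as does line~6 when
$s=k+1$. Row~1 is unavailable for simple networks if $\tau_R/c_A>n-1$. It loses
to the empty network if $\delta c_D>1$, and to a tree if
$(\delta-n+1)c_D>1-\tau$. It must also be compared with row~2.
\end{itemize}

\section{Case Studies}\label{cases}

Table~\ref{examples} shows that the remaining assertions need correction. All
four examples have $n=10$, $c_D=0.05$ and $h=0.22$, so they lie in Regime~2 with
$k=4$. They satisfy \eqref{range} and the standing assumptions $c_A<1-\tau$ and
$c_D<1/(n-1)$ of \cite{CTZ}. Their outcomes are the same with or without parallel
links.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccccccc}
\toprule
 & $c_A$ & $\tau$ & $\tau_R$ & $(a,r,s)$ & $\delta$ & Row 1 & Row 2 & Row 3\\
\midrule
I   & 0.05  & 0.61 & 0.17 & $(4,3,7)$ & 20 & 0 & \textbf{0.28} & 0.16\\
II  & 0.04  & 0.77 & 0.01 & $(5,0,5)$ & 10 & \textbf{0.50} & -- & 0.32\\
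III & 0.05  & 0.69 & 0.09 & $(4,1,6)$ & 11 & \textbf{0.45} & 0.36 & 0.24\\
IV  & 0.125 & 0.77 & 0.01 & $(1,0,1)$ & 9  & \textbf{0.55} & -- & --\\
\bottomrule
\end{tabular}
\caption{The last three columns give $U_D$, with the SPE in bold. A dash marks an
unavailable row. Row~5 gives $0$.}\label{examples}
\end{table}

\begin{itemize}
\item[I.] Lemma~4.4 of \cite{CTZ} says that Situation~2 requires a tree and
$a<k$. Here $a=k$, and the SPE is in Situation~2 with a ring of nine nodes and a
pendant node. The adversary gets $0.12$ by cutting the pendant link and only
$0.09$ by preventing repair. Against a tree it would prevent repair and get
$0.14$.
\item[II.] Their Lemma~4.5 excludes Situation~1 when $s>\floor{(1-\tau)/c_D}$.
Here $5>4$, yet the SPE is a ring that is not attacked.
\item[III.] Line~4 of their formula gives $\delta=13$. Eleven links suffice: join
two nodes by paths of lengths $3$, $4$ and $4$.
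\item[IV.] Line~6 of their formula gives $\delta=10$. Here $s<k$, and a tree is
not attacked.
\end{itemize}

A last family shows why some restriction such as \eqref{range} is to be expected
in an explicit formula. Given integers $3\le g\le n\le m<2n-g$, set
\[
\tau_R=0,\qquad c_D=\frac1{2m},\qquad 1-\tau=(n-g+\tfrac12)c_D,\qquad
c_A=\frac{1-\tau}{m-g+3/2}.
\]
Then $r=0$, $k=n-g$ and $s=m-g+1$, and every available row other than row~1 has
$U_D<1/2$. An attack leaving $n-g+2$ components can always spare $g-2$ links. It
can spare more exactly when the network has a cycle shorter than $g$. So
$\lambda_{k+2}\le|\E_1|-g+2$, with equality exactly when the girth is at least
$g$. Hence the SPE has $U_D=1/2$ if and only if some connected graph with $n$
nodes and $m$ links has girth at least $g$. A formula for all parameters would
thus give the largest girth of a connected graph with $n$ nodes and $3n/2$ links,
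which to our knowledge is unknown.

\section{Conclusion}\label{end}

Play after the construction of a connected network depends only on $\lambda_2$
and $\lambda_{k+2}$. This yields the SPE of both regimes at once, in terms of the
sizes $\delta$ and $\mu$. Elementary counting evaluates these sizes in Regime~1
and, under \eqref{range}, in Regime~2. The corrected characterization includes an
equilibrium absent from \cite{CTZ}, in which the designer buys redundancy but
leaves a bridge, so that the adversary prefers an attack that will be repaired.

\end{document}
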